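\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A short proof of the convergence of Nesterov smoothing for sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity bounds of Fan, Yuan, Liang and Chen for sampling from a non-smooth potential with a max-structure. One inequality for the symmetrized relative entropy bounds the smoothing error in both total variation and Wasserstein distance. The original proof then imports convergence theorems for two samplers, and we replace these by direct arguments. Both rates for the proximal sampler come from the chain rule for relative entropy, and the rate for the randomized midpoint method comes from a single recursion. Only textbook facts are assumed.
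\end{abstract}

\section{Introduction}

Gradient-based samplers are best understood when the potential of the target is smooth. Worst-case models lead instead to targets $\pi\propto\exp(-s)$ on $\R^d$ with
\begin{equation}\label{eq:s}
s(x)=f(x)+\max_{y\in\cY}\{\ip{h(x)}{y}-g(y)\},
\end{equation}
where the maximum destroys smoothness. Fan, Yuan, Liang and Chen \cite{FYLC} replace $s$ by its Nesterov smoothing $s_\beta$ and run a smooth sampler on $\pi_\beta\propto\exp(-s_\beta)$. Their main result \cite[Proposition 3]{FYLC} bounds the number of iterations under strong convexity, under convexity, and under a log-Sobolev inequality (LSI). We reprove all three parts, for the same samplers and the same values of $\beta$.

\paragraph{Related Works}
The only earlier proof we know is the one in \cite{FYLC}. Its smoothing step uses a lemma of Sinha et al.\ \cite{SND}, a lemma of Dalalyan \cite{Dal}, and the theorems of Bakry--\'Emery, Otto--Villani and Holley--Stroock. Most of its weight lies in the sampler theorems that it cites. The proximal sampler \cite{LST} is analyzed in \cite{CCSW} along forward and backward heat flows, and is implemented in \cite{FYC} with the help of a new concentration inequality. The analysis of the randomized midpoint method in \cite{SL} needs separate estimates of the velocities and gradients of the iterates. Its refinement in \cite{YKD} couples two recursions by summation by parts.

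Several of our ingredients are borrowed. Lemmas \ref{lem:smooth} and \ref{lem:lsi} are the classical arguments of Nesterov \cite{Nes} and of Holley and Stroock \cite{HS}. Symmetrizing the relative entropy is a familiar device in differential privacy \cite{DRV}. In Lemma \ref{lem:prox}, the telescoping inequality is modeled on \cite{DMM} and sharpens a one-step bound of \cite{LST}, and the Gaussian estimate is the reverse log-Sobolev inequality \cite{BGL}. The chain rule is also used in \cite{Dual}, to view the proximal sampler as alternating projections. Lemma \ref{lem:rgo} follows \cite{FYC} in using the Maurey--Pisier rotation \cite{Pis}. Lemma \ref{lem:mid} uses the coupling of \cite{CCBJ} and the bias--fluctuation split of \cite{SL}; a bound of the same form is in \cite{YKD}. Controlling moments by comparison with the stationary law also appears in \cite{AC}.

The rates below are therefore known, and our contribution is to the proofs:\\
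i) Both smoothing errors follow from one inequality in which the normalizing constants cancel.\\
ii) The convex and LSI rates of the proximal sampler are two substitutions into one identity, with no heat flow. Its implementation needs one moment bound and no tail estimates.\\
iii) In the midpoint method, the distance dissipated during a step also bounds the velocities and gradients during that step. This removes the separate moment analysis. It also removes the assumption of two derivatives made in \cite{SL,YKD}, which $s_\beta$ need not satisfy.

\section{Background}\label{sec:back}

We write $|\cdot|$ for the Euclidean norm. A law $p$ satisfies the LSI with constant $C$ if $\Ent_p(u^2)\le 2C\,\E_p|\nabla u|^2$ for all smooth $u$, where $\Ent_p(F)=\E_p[F\log F]-\E_pF\log\E_pF$. We use the following textbook facts.
\begin{itemize}
\item $\KL$ obeys the chain rule, data processing, and Pinsker's inequality $2\TV^2\le\KL$. Both $\KL$ and $W_2^2$ are jointly convex. The LSI implies the Poincar\'e inequality $\mathrm{Var}_p(u)\le C\,\E_p|\nabla u|^2$.
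\item Talagrand's inequality \cite{BL}: if $p\propto e^{-V}$ and $V$ is $\alpha$-strongly convex, smooth or not, then for every law $q$,
\begin{equation}\label{eq:T}
\tfrac\alpha2 W_2^2(q,p)\le\KL(q\|p).
\end{equation}
\item Let $V$ be $L$-smooth, meaning that $\nabla V$ is $L$-Lipschitz. If $V$ is convex, then $|\nabla V(x)-\nabla V(x')|^2\le L\ip{x-x'}{\nabla V(x)-\nabla V(x')}$. If $p\propto e^{-V}$ has a finite second moment, integration by parts gives
\begin{equation}\label{eq:ibp}
\E_p|\nabla V|^2\le Ld,\qquad \E_p\ip{x-\E_px}{\nabla V(x)}=d .
\end{equation}
\end{itemize}

\subsection{Nesterov smoothing}
Let $\cY\subset\R^n$ be compact and convex, and fix a norm $\|\cdot\|_\cY$. Let $\ell$ be continuous and $\sigma$-strongly convex on $\cY$ for this norm, with minimum $0$ and maximum $D>0$. Set $R=\max_{y\in\cY}\|y\|_\cY$ and
\[
s_\beta(x)=f(x)+\max_{y\in\cY}\{\ip{h(x)}{y}-g(y)-\beta\ell(y)\}.
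\]
Since $0\le\ell\le D$, we have
\begin{equation}\label{eq:gap}
0\le s-s_\beta\le\beta D .
\end{equation}

\subsection{Smooth sampling}
Let $p\propto e^{-V}$ with $V$ an $L$-smooth function. Each sampler produces iterates $x_k$ with laws $\mu_k$.

\emph{Proximal sampler} \cite{LST}. Given a step size $\eta$, draw $z_k\sim\cN(x_k,\eta I)$ and then $x_{k+1}\sim p_{z_k}$, where
\[
p_z(x)\propto\exp\bigl(-V(x)-|x-z|^2/(2\eta)\bigr).
\]
The second draw is the restricted Gaussian oracle (RGO). The \emph{rejection RGO} of \cite[Algorithm 2]{FYC} approximates it as follows. Let $m$ be the mode of $p_z$ and put $U(x)=V(x)-\ip{\nabla V(m)}{x}$. Draw independent $X,X'\sim\cN(m,\eta I)$ and set $\rho=e^{U(X')-U(X)}$. Return $X$ with probability $\min(\rho/2,1)$, and otherwise try again.

\emph{Randomized midpoint kinetic Langevin Monte Carlo (KLMC)} \cite{SL}. Rescale $x$ by $\sqrt L$, so that $L=1$. The diffusion
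\begin{equation}\label{eq:uld}
\mathrm dX_t=v_t\dd t,\qquad \mathrm dv_t=-2v_t\dd t-\nabla V(X_t)\dd t+2\dd B_t
\end{equation}
has the invariant law $p\otimes\cN(0,I)$. Put $a(t)=(1-e^{-2t})/2$ and $b(t)=(a(t),1-a(t))$, and write $b\otimes e=(b_1e,b_2e)$. In the coordinates $\zeta=(X,X+v)$, variation of constants reads
\begin{equation}\label{eq:duh}
\zeta_t=\zeta^\circ_t-\int_0^t b(t-t')\otimes\nabla V(X_{t'})\dd t',
\end{equation}
where $\circ$ marks the solution for $V=0$ with the same start and the same noise. A step of length $\gamma$ draws an independent uniform $\tau\in[0,\gamma]$ and moves from $\zeta_0$ to
\begin{equation}\label{eq:mid}
\hat\zeta=\zeta^\circ_\gamma-\gamma\, b(\gamma-\tau)\otimes\nabla V(\hat X),
\qquad\text{where}\quad
\hat X=X^\circ_\tau-\int_0^\tau a(\tau-t)\nabla V(X_0)\dd t .
\end{equation}
This is \cite[Algorithm 1]{SL}. As there, the initial velocity is zero.

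\section{Nesterov smoothing for sampling}

\subsection{Problem setup and algorithm}
The assumptions are those of \cite{FYLC}. In \eqref{eq:s}, $f$ is $L_f$-smooth and $g$ is continuous and convex. The Jacobian $J_h$ of $h:\R^d\to\R^n$ is bounded by $\lambda_h$ and is $L_h$-Lipschitz, both in the norm $\|A\|=\max\{\ip{Ax}{y}:|x|=\|y\|_\cY=1\}$. The algorithm runs $K$ iterations of a smooth sampler with $V=s_\beta$, starting from $x_0\sim\mu_0$, and returns $x_K$. The next lemma shows that this is legitimate. Proofs are collected in the Appendix.

\begin{lemma}\label{lem:smooth}
The function $s_\beta$ is $L_{s_\beta}$-smooth, where $L_{s_\beta}=L_f+RL_h+\lambda_h^2/(\beta\sigma)$.
\end{lemma}

\subsection{Distance between $\pi$ and $\pi_\beta$}
By \eqref{eq:gap}, the sum of the two relative entropies between $\pi$ and $\pi_\beta$ is at most linear in their total variation distance. By Pinsker's inequality it is at least quadratic. Comparing the two bounds gives the following.

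\begin{proposition}\label{prop:bias}
We have $\TV(\pi,\pi_\beta)\le\beta D/4$. If $s$ and $s_\beta$ are $\alpha$-strongly convex, then also $W_2(\pi,\pi_\beta)\le\beta D/(2\sqrt\alpha)$.
\end{proposition}

\section{Non-asymptotic convergence analysis}

Smoothing preserves convexity of the maximum when each $\ip{h(\cdot)}{y}$ is convex. It also preserves the LSI.

\begin{lemma}\label{lem:lsi}
If $\pi$ satisfies the LSI with constant $C_\pi$, then $\pi_\beta$ satisfies it with constant $e^{\beta D}C_\pi$.
\end{lemma}

The next three lemmas take the place of the sampler theorems quoted in \cite{FYLC}; a reader who grants those theorems can skip their proofs. They concern any $p\propto e^{-V}$ with $V$ an $L$-smooth function. We write $\Delta_k=W_2(\mu_k,p)$ and $H_k=\KL(\mu_k\|p)$, and assume that $\Delta_0$ or $H_0$ is finite wherever it appears.

\begin{lemma}\label{lem:prox}
Run the proximal sampler with the exact RGO. If $V$ is convex, then $H_K\le\Delta_0^2/(2\eta K)$. If $p$ satisfies the LSI with constant $C$, then $H_K\le(1+\eta/C)^{-K}H_0$.
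\end{lemma}

\begin{lemma}\label{lem:rgo}
Let $r\ge1$ and $\eta=1/(2rL\sqrt d)$. For every $z$, the rejection RGO takes at most four trials on average, and its output is within $2^{2-r}$ of $p_z$ in total variation.
\end{lemma}

\begin{lemma}\label{lem:mid}
Let $V$ be $\alpha$-strongly convex and $\kappa=L/\alpha$. If $\theta:=\gamma^3+\kappa\gamma^6\le1/96$, then randomized midpoint KLMC satisfies
\[
\Delta_K^2\le e^{-K\gamma/(8\kappa)}\,(2\Delta_0^2+d/L)+384\,\theta d/\alpha .
\]
\end{lemma}

We now state the main result of \cite{FYLC}, taking $p=\pi_\beta$ in the definitions of $\Delta_0$ and $H_0$. In each part $\beta$ is proportional to the accuracy $\cE$. We call $\cE$ \emph{small} if
\begin{equation}\label{eq:small}
L_f+RL_h=\cO\bigl(\lambda_h^2/(\beta\sigma)\bigr).
\end{equation}
Iteration counts are rounded up.

\begin{proposition}\label{prop:main}
1) Suppose that $f$ is $\alpha$-strongly convex and $\ip{h(\cdot)}{y}$ is convex for all $y\in\cY$. Let $0<\cE<2\sqrt{d/\alpha}$ and $\beta=\sqrt\alpha\,\cE/(2D)$. Randomized midpoint KLMC, with a suitable step, achieves $W_2(\mu_K,\pi)\le\cE$ with
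\[
K=\widetilde\cO\left(\Bigl(\frac{L_{s_\beta}}\alpha\Bigr)^{7/6}\Bigl(\frac2\cE\sqrt{\frac d\alpha}\Bigr)^{1/3}+\frac{L_{s_\beta}}\alpha\Bigl(\frac2\cE\sqrt{\frac d\alpha}\Bigr)^{2/3}\right),
\]
where the hidden factor is $\log\bigl((16\Delta_0^2+8d/\alpha)/\cE^2\bigr)$. For small $\cE$ this is
\[
K=\widetilde\cO\left(\frac{\lambda_h^{7/3}D^{7/6}d^{1/6}}{\sigma^{7/6}\alpha^{23/12}\cE^{3/2}}+\frac{\lambda_h^2Dd^{1/3}}{\sigma\alpha^{11/6}\cE^{5/3}}\right).
\]

In the next two parts, let $\beta=\cE/D$ with $\cE>0$ small, and run the proximal sampler with $\eta=1/(2rL_{s_\beta}\sqrt d)$. Take $r=1$ for the exact RGO, and a suitable $r=\cO(\log(2+K/\cE))$ for the rejection RGO.

2) If $f$ is convex and $\ip{h(\cdot)}{y}$ is convex for all $y\in\cY$, then $\TV(\mu_K,\pi)\le\cE$ with
\[
K=\cO\left(r\,\frac{\lambda_h^2D\sqrt d\;W_2^2(\mu_0,\pi_\beta)}{\sigma\cE^3}\right).
\]

3) If $\pi$ satisfies the LSI with constant $C_\pi$, then $\TV(\mu_K,\pi)\le\cE$ with
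\[
K=\cO\left(r\,\frac{\lambda_h^2DC_\pi\sqrt d}{\sigma\cE}\,\log\Bigl(2+\frac{2H_0}{\cE^2}\Bigr)\right).
\]
\end{proposition}

This statement displays some factors that \cite{FYLC} leaves implicit. That paper omits $\sigma$ and writes \eqref{eq:small} as $(L_f+RL_h)\cE=\cO(\lambda_h^2D)$, absorbing $\sqrt\alpha$ into the constant in part 1; its proof uses the condition in the form \eqref{eq:small}. It also omits the logarithms in parts 2 and 3. Its proof of part 3 ends with $\widetilde\cO$, and both of our logarithms are present in the guarantees for the sampler that it invokes \cite[Propositions 2 and 3]{FYC}.

\section{Conclusion}
The max-structure enters only through the gap \eqref{eq:gap}, Lemma \ref{lem:smooth}, and the preservation of convexity. The same proof therefore applies to any other smoothing with these three properties.

\appendix
\section{Proof of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
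Let $y(u)$ attain $\psi(u)=\max_{y\in\cY}\{\ip uy-g(y)-\beta\ell(y)\}$. Adding the strong concavity inequalities at two maximizers gives
\[
\beta\sigma\|y(u)-y(u')\|_\cY^2\le\ip{u-u'}{y(u)-y(u')}.
\]
So $y(\cdot)$ is $1/(\beta\sigma)$-Lipschitz from the dual norm to $\|\cdot\|_\cY$. As a continuous subgradient of the convex function $\psi$, it is the gradient of $\psi$. Hence $\nabla s_\beta=\nabla f+J_h^\top(y\circ h)$. The factors $J_h$ and $y\circ h$ are bounded by $\lambda_h$ and $R$, and have Lipschitz constants $L_h$ and $\lambda_h/(\beta\sigma)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lsi}]
By \eqref{eq:gap}, $c\pi\le\pi_\beta\le ce^{\beta D}\pi$ for some $c>0$. For any law $q$ we have $\Ent_q(F)=\inf_{t>0}\E_q[F\log(F/t)-F+t]$, and the integrand is nonnegative. Therefore
\[
\Ent_{\pi_\beta}(u^2)\le ce^{\beta D}\Ent_\pi(u^2)\le2C_\pi ce^{\beta D}\,\E_\pi|\nabla u|^2\le2C_\pi e^{\beta D}\,\E_{\pi_\beta}|\nabla u|^2.\qedhere
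\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prox}]
Let $P$ be the joint law of $x\sim p$ and $z\sim\cN(x,\eta I)$. Under $P$, the law of $x$ given $z$ is $p_z$. For any pair $(X,Z)$ with law $Q$, expanding $\KL(Q\|P)$ by the chain rule in both orders gives
\begin{equation}\label{eq:chain}
\KL(Q_X\|p)+\E\,\KL\bigl(Q_{Z|X}\|\cN(X,\eta I)\bigr)=\KL(Q_Z\|P_Z)+\E\,\KL(Q_{X|Z}\|p_Z).
\end{equation}
We take $Z=z_k$, so that $H_{k+1}\le\KL(Q_Z\|P_Z)\le H_k$ by data processing. The two cases differ in the choice of $X$.

\emph{Convex case.} Take $X\sim p$ optimally coupled with $x_k$, the pair being independent of the noise $z_k-x_k$. The first term of \eqref{eq:chain} vanishes. Given $X$, the law of $Z$ is a mixture of the Gaussians $\cN(x_k,\eta I)$. By convexity of $\KL$, the second term is at most $\E|x_k-X|^2/(2\eta)=\Delta_k^2/(2\eta)$. The potential of $p_z$ is $(1/\eta)$-strongly convex, so \eqref{eq:T} gives
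\[
2\eta\,\E\,\KL(Q_{X|Z}\|p_Z)\ge\E\,W_2^2(Q_{X|Z},p_Z)\ge\Delta_{k+1}^2 ,
\]
because $Q_{X|Z}$ and $p_Z$ average to $p$ and $\mu_{k+1}$. Thus $2\eta H_{k+1}\le\Delta_k^2-\Delta_{k+1}^2$. Sum over $k<K$ and use that $H_k$ is nonincreasing.

\emph{LSI case.} Take $X=x_{k+1}$. Now the last term of \eqref{eq:chain} vanishes, and $\mathrm dQ/\mathrm dP$ is a function $G(z)$ of $z$ alone. Hence $F=\mathrm d\mu_{k+1}/\mathrm dp$ is the convolution of $G$ with $\cN(0,\eta I)$, and so is positive and smooth. Differentiating the Gaussian kernel gives $\eta\nabla\log F(X)=\E[Z\mid X]-X$. Apply \eqref{eq:T} to the Gaussian, and note that $W_2$ is at least the distance between the means. The second term of \eqref{eq:chain} is then at least
\[
\tfrac\eta2\,\E|\nabla\log F(X)|^2=2\eta\,\E_p|\nabla\sqrt F|^2\ge\tfrac\eta C\,H_{k+1}.
\]
Thus $(1+\eta/C)H_{k+1}\le H_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rgo}]
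Since $\eta L<1$, the mode $m$ is unique, and $\nabla V(m)=(z-m)/\eta$. So $p_z\propto e^{-U}\cN(m,\eta I)$ and $|\nabla U(x)|\le L|x-m|$.

Write $X=m+\sqrt\eta\,\xi$ and $X'=m+\sqrt\eta\,\xi'$. Let $\xi_t=\xi\cos t+\xi'\sin t$ for $0\le t\le\vartheta:=\arccos0<1.6$. Then $\log\rho=\sqrt\eta\int_0^\vartheta\ip{\nabla U(m+\sqrt\eta\,\xi_t)}{\dot\xi_t}\dd t$, and each pair $(\xi_t,\dot\xi_t)$ has the law of $(\xi,\xi')$. Jensen's inequality in $t$, followed by integration in $\xi'$ and in $\xi$, gives
\[
\E\rho^r\le\E\,e^{r\vartheta\sqrt\eta\ip{\nabla U(X)}{\xi'}}\le\E\,e^{(r\vartheta\eta L)^2|\xi|^2/2}=\Bigl(1-\frac{\vartheta^2}{4d}\Bigr)^{-d/2}\le\Bigl(1-\frac{\vartheta^2}4\Bigr)^{-1/2}<2 .
\]
Reweighting $(X,X')$ by $\rho$ gives $X$ the law $p_z$. Reweighting by the smaller function $\min(\rho,2)$ gives it the law of the output. The distance between the two is at most the fraction of mass removed, which is $\E(\rho-2)_+/\E\rho$. The numerator is at most $2^{1-r}\E\rho^r\le2^{2-r}$. Since $\log\rho$ is symmetric, $\E\rho\ge1$, and each trial succeeds with probability at least $\frac12\Pr(\rho\ge1)\ge\frac14$.
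\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mid}]
Rescale so that $L=1$ and $\alpha=1/\kappa$, and note that $\gamma\le1\le\kappa$. Run a stationary solution $\zeta^*$ of \eqref{eq:uld} with the Brownian motion of the algorithm. Consider one step, with time reset to $0$, and let $\zeta_t$ be the exact solution started from the current iterate. Define
\[
N(t)=\E|\zeta_t-\zeta_t^*|^2,\qquad S=N(0)-N(\gamma).
\]

\emph{Dissipation.} Put $u=X-X^*$, $w=v-v^*$ and $e=\nabla V(X)-\nabla V(X^*)$. Then $\dot u=w$, $\dot w=-2w-e$, and $\ip ue\ge\max(|e|^2,|u|^2/\kappa)$. Hence
\[
-\frac{\mathrm d}{\mathrm dt}\bigl(|u|^2+|u+w|^2\bigr)=2|w|^2+2\ip ue+2\ip we\ge|w|^2+\ip ue .
\]
The right side is at least $(|u|^2+|u+w|^2)/(3\kappa)$, so $N$ is nonincreasing and $S\ge\gamma N(\gamma)/(3\kappa)$. The right side is also at least $|w|^2+|e|^2$. Therefore
\begin{equation}\label{eq:diss}
N(\gamma)\le N(0)\le\frac{4\kappa S}\gamma,\qquad\int_0^\gamma\E\bigl(|w|^2+|e|^2\bigr)\dd t\le S .
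\end{equation}

\emph{Local error.} Let $\phi(t)=b(\gamma-t)\otimes\nabla V(X_t)$ and $\Lambda=\int_0^\gamma\bigl(|v_t|+\sqrt2\,|\nabla V(X_t)|\bigr)\dd t$. By \eqref{eq:duh} and \eqref{eq:mid}, $\hat\zeta=\zeta_\gamma+\Phi+\Psi$, where
\[
\Phi=\int_0^\gamma\bigl(\phi(t)-\phi(\tau)\bigr)\dd t,\qquad\Psi=\gamma\,b(\gamma-\tau)\otimes\bigl(\nabla V(X_\tau)-\nabla V(\hat X)\bigr).
\]
Since $|b|\le1$ and $|\dot b|\le\sqrt2$, the path $\phi$ has length at most $\Lambda$, so $|\Phi|\le\gamma\Lambda$. Since $a(t)\le t$ and $|X_t-X_0|\le\Lambda$, we have $|X_\tau-\hat X|\le\gamma^2\Lambda/2$, so $|\Psi|\le\gamma^3\Lambda/2$. Finally $\E(|v^*|^2+|\nabla V(X^*)|^2)\le2d$ by \eqref{eq:ibp}. With Cauchy--Schwarz and \eqref{eq:diss}, this gives
\begin{equation}\label{eq:Lam}
\E\Lambda^2\le3\gamma\int_0^\gamma\E\bigl(|v_t|^2+|\nabla V(X_t)|^2\bigr)\dd t\le6\gamma\,(2d\gamma+S).
\end{equation}

\emph{Recursion.} The average of $\Phi$ over $\tau$ is zero, and $\zeta_\gamma-\zeta^*_\gamma$ does not depend on $\tau$, so the two are orthogonal. Using \eqref{eq:diss}, \eqref{eq:Lam} and $\theta\le1/96$,
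\begin{align*}
\E|\hat\zeta-\zeta_\gamma^*|^2
&\le N(\gamma)+\gamma^3\sqrt{N(\gamma)\,\E\Lambda^2}+4\gamma^2\,\E\Lambda^2\\
&\le N(0)-S+\tfrac14S+4(\kappa\gamma^5+\gamma^2)\,\E\Lambda^2\\
&\le N(0)-\tfrac34S+24\theta\,(2d\gamma+S)\\
&\le N(0)-\tfrac12S+48\theta d\gamma\ \le\ \Bigl(1-\frac\gamma{8\kappa}\Bigr)N(0)+48\theta d\gamma .
\end{align*}
The left side is the value of $N(0)$ for the next step. At the first step, couple the positions optimally and take $v_0^*$ independent of them, so that $N(0)=2\Delta_0^2+d$. Iterating gives $\Delta_K^2\le e^{-K\gamma/(8\kappa)}(2\Delta_0^2+d)+384\,\theta\kappa d$. Undoing the rescaling divides squared distances by $L$.
\end{proof}

\section{Proof of propositions}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Let $T=\TV(\pi,\pi_\beta)$ and $J=\KL(\pi_\beta\|\pi)+\KL(\pi\|\pi_\beta)$. The function $\log(\pi_\beta/\pi)$ equals $s-s_\beta$ plus a constant, and constants integrate to zero against $\pi_\beta-\pi$. By Pinsker's inequality and \eqref{eq:gap},
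\[
4T^2\le J=\int(s-s_\beta)(\pi_\beta-\pi)\dd x\le\beta D\,T .
\]
Hence $T\le\beta D/4$ and $J\le(\beta D)^2/4$. In the strongly convex case, \eqref{eq:T} applies to both terms of $J$ and gives $\alpha W_2^2(\pi,\pi_\beta)\le J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Take $V=s_\beta$ and $L=L_{s_\beta}$, as Lemma \ref{lem:smooth} allows. In parts 1 and 2, $s-f$ and $s_\beta-f$ are maxima of convex functions, so $s$ and $s_\beta$ inherit the convexity or strong convexity of $f$.

1) Let $\kappa=L/\alpha$ and $\epsilon=\frac\cE2\sqrt{\alpha/d}<1$. Choose
\[
\gamma=\tfrac1{10}\min\bigl(\epsilon^{2/3},\,\epsilon^{1/3}\kappa^{-1/6}\bigr),\qquad K=\Bigl\lceil\frac{8\kappa}\gamma\log\frac{16\Delta_0^2+8d/\alpha}{\cE^2}\Bigr\rceil .
\]
Then $\theta\le\epsilon^2/768$, so each term in Lemma \ref{lem:mid} is at most $\cE^2/8$, and $W_2(\mu_K,\pi_\beta)\le\cE/2$. Proposition \ref{prop:bias} gives $W_2(\pi_\beta,\pi)\le\cE/4$. This proves the first bound. For the second, substitute $L=\cO\bigl(\lambda_h^2D/(\sigma\sqrt\alpha\,\cE)\bigr)$.

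2) and 3) We may assume $\cE<1$, since $\TV\le1$. In part 3, Lemma \ref{lem:lsi} shows that $\pi_\beta$ satisfies the LSI with constant $C=3C_\pi$. Cauchy--Schwarz in \eqref{eq:ibp} and the Poincar\'e inequality give $d^2\le Cd\cdot Ld$. Hence $\eta\le1/L\le C$ and $1+\eta/C\ge e^{\eta/(2C)}$. Set $K=rM$, where
\[
M=\bigl\lceil2L\sqrt d\,\Delta_0^2/\cE^2\bigr\rceil\vee1\ \text{ in part 2},\qquad M=\bigl\lceil4CL\sqrt d\,\log(2+2H_0/\cE^2)\bigr\rceil\ \text{ in part 3}.
\]
For every integer $r\ge1$, Lemma \ref{lem:prox} gives $H_K\le\cE^2/2$ for the exact chain. By Pinsker's inequality, its law is within $\cE/2$ of $\pi_\beta$ in total variation.

For the rejection RGO, let $r$ be the least positive integer with $2^r\ge16rM/\cE$, so that $r=\cO(\log(2+M/\cE))$. By Lemma \ref{lem:rgo}, the implemented and exact chains can be coupled to agree for $K$ steps, except with probability $K2^{2-r}\le\cE/4$.

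Finally, $\TV(\pi_\beta,\pi)\le\cE/4$ by Proposition \ref{prop:bias}. The errors add up to at most $\cE$, and substituting $L=\cO\bigl(\lambda_h^2D/(\sigma\cE)\bigr)$ into $K=rM$ gives the stated bounds.
\end{proof}

\end{document}
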